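# Spurious Local Minimizers for the Control of Conservation Laws in the Nonlocal-to-Local Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the initial datum of a nonlocal traffic model is the control, global minimizers are known to accumulate at minimizers of the local problem as the kernel width $H$ tends to zero. We show that *local* minimizers can converge to a control which is not even stationary for the local problem. We give two examples. Both hold for every speed law and kernel in the continuum framework of Friedrich, Herty and Nocita, and both use a convex BV-type regularization which we construct. The first is $L^p$ tracking at the final time, for any $p\ge1$. The target is a positive constant below half the maximal density, or a shock between positive states whose ratio exceeds two, and small densities must be admissible. The second allows any lower bound below the maximal density. It has a smooth cost for which the local problem is convex on the relevant sublevel set. In both examples minimality holds on $L^1$ balls of radius proportional to $H$.

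**MSC 2020:** 35L65, 49J45, 49K20.

## 1 Introduction

This work concerns the information that optimality conditions for a nonlocal conservation law give about its local limit. We consider
$$
\partial_t u_H+\partial_x\big(u_H\,v(u_H*\eta_H)\big)=0,\qquad u_H(0,\cdot)=u_o, \tag{1.1}
$$
with a look-ahead kernel $\eta_H=\frac1H\eta(\frac{\cdot}{H})$, and
$$
\partial_t u+\partial_x f(u)=0,\qquad u(0,\cdot)=u_o,\qquad f(u)=u\,v(u). \tag{1.2}
$$
The convergence of $u_H$ to the entropy solution $u$ as $H\to0^+$ is by now known in considerable generality [3, 4, 5, 6, 13]. Regarding $u_o$ as a control, set
$$
\mathcal G_H(u_o)=\mathcal J(u_H(T))+\mathcal I(u_o),\qquad \mathcal G(u_o)=\mathcal J(u(T))+\mathcal I(u_o).
$$

Friedrich, Herty and Nocita [9, Theorems 3.3 and 3.7] proved that $\mathcal G_H$ $\Gamma$-converges to $\mathcal G$, so that limits of global minimizers of $\mathcal G_H$ minimize $\mathcal G$. Keimer, Pflug and Rodestock [14] extended this to problems where the speed law is also a control. The joint limit with the mesh size for the scheme used in [9] is treated in [18].

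The motivation in [9] is that, for smooth kernels and data, the nonlocal flow is differentiable [7], whereas the local one is not. One would therefore like to study $\mathcal G$ through optimality conditions for $\mathcal G_H$. Such conditions, like the descent methods used in computations, do not distinguish local from global minimizers. It is then essential to know whether a limit of local minimizers of $\mathcal G_H$ is at least stationary for $\mathcal G$.

$\Gamma$-convergence does not decide this. It gives a converse statement for isolated local minimizers of the limit [15], but oscillating energies show that new ones can appear [1]. For conservation laws, the closest negative result we know is due to Giles [10]: discrete adjoints may converge to wrong values at a shock. That effect is caused by the grid, and it disappears when the shock is sufficiently smoothed [11]. Problem (1.1) has neither a grid nor oscillating coefficients. We show that the answer is nevertheless negative. The next example describes the mechanism informally.

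**Example 1.1.** Let $v(u)=1-u$ and $\mathcal J(u)=\int_0^1|u-\frac14|^2\,dx$. Take a datum with the three states $0,\frac18,1$, whose two shocks meet at $(T,1)$. At time $T$ the last vehicle is just leaving the window $[0,1]$. Keeping vehicles in the window at density $r$ changes $\mathcal J$ by $r-\frac12$ per unit mass.

In the local model, a small change of the control keeps vehicles there at density $\frac18$, which is a gain. In the nonlocal model, the density varies continuously along the queue, and during the interaction the last vehicles may have density $\frac34$. Keeping them in the window is a loss. The gain appears only after a change of the control of order $H$.

Interactions at the final time are the degenerate case of the sensitivity calculus in [17]. They cannot be dismissed as non-generic, since optimization may select them [2].

Our first main result, Theorem 4.1, makes Example 1.1 rigorous for the functional $\int_0^1|u(T)-u_d|^p\,dx$ of [9], for every $p\geq1$ and every speed law and kernel satisfying the hypotheses below. The target is a constant in $(0,u_{max}/2)$, or a shock from $d>0$ to $d'>2d$. The admissible set must contain monotone data joining a small positive density to a density above $2d$. We construct a convex $\mathcal I$ such that local minimizers of $\mathcal G_H$ converge to a control at which $\mathcal G$ has a descent direction. For constant targets, and for $p=1$, the descent is uniform in a neighborhood, so the limit is not stationary even in the sense of Clarke.

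The second main result, Theorem 4.2, needs neither small densities nor a discontinuity of the cost at the interaction. For a suitable smooth cost, $\mathcal G$ is convex on the relevant sublevel set, and yet local minimizers of $\mathcal G_H$ converge to a control which does not minimize it.

In both theorems minimality holds on balls of radius $cH$. Proposition 4.3 shows that, for the exponential kernel, a radius much larger than $\sqrt H$ excludes uniform descent at the limit.

We work with primitives of the solutions, as in the Hamilton–Jacobi approach of Keimer and Pflug [13]. Comparison with monotone solutions is used in [16] for traveling waves, and our barrier is modeled on the Hopf–Cole formula.

## 2 General properties of nonlocal and local conservation laws

We fix $T>0$ and assume throughout the hypotheses of [9].

**(v)** $v\in C^2(\mathbb R)$, $v''\le0$, $v(u_{max})=0$, and $v'\le-\delta<0$ on $[0,u_{max}]$.

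**(η)** $\eta\ge0$ has unit integral, vanishes on $(0,\infty)$, is Lipschitz on $(-\infty,0]$, and satisfies $\eta\le D\eta'$ a.e. on $(-\infty,0)$.

Let $\mathcal U$ be the set of functions of finite total variation with values in $[0,u_{max}]$. Monotone functions are taken right continuous, and $\operatorname{Lip}^-z=\sup_{x<y}\frac{z(x)-z(y)}{y-x}$. We use the following known facts.

**Theorem 2.1** ([9, Theorem 2.2], [12], [6, Proposition 2.1], [5, Theorem 3]). *For $u_o\in\mathcal U$, problem (1.1) has a unique solution. It takes values between $\operatorname{ess\,inf}u_o$ and $\operatorname{ess\,sup}u_o$, depends continuously on $u_o$ in $L^1_{loc}$ at each time, and is Lipschitz if $u_o$ is. If $\operatorname{Lip}^-u_o\le L$ and $H<\inf u_o/(2DL)$, then $\operatorname{Lip}^-u_H(t)\le L$.*

Letting $L\to0$, and approximating data which touch zero, we see that nondecreasing data give nondecreasing solutions.

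The flux $f$ is uniformly concave on a compact interval $\Sigma$ containing $[0,u_{max}]$ in its interior.

**Theorem 2.2** (Lax formula and contraction, see [8]). *Let $u_o$ take values in $\Sigma$, and let $Q_o'=u_o$. Then $u(T,\cdot)$ is the derivative of*
$$
x\mapsto\max_{r\in\Sigma}\Big\{Q_o\big(x-Tf'(r)\big)+T\big(rf'(r)-f(r)\big)\Big\}. \tag{2.1}
$$
*For a.e. $x$ the maximizer is unique and equals $u(T,x)$. The $L^1$ distance of two solutions on an interval at time $T$ is at most that of their data on the interval enlarged by $T\max_\Sigma|f'|$ on each side.*

For $s\geq0$ put $\gamma(s)=\eta(-s)$ and $\mu=-\gamma'$. Then $\mu\ge\gamma/D$ and $\gamma(s)\le\gamma(0)e^{-s/D}$. For a Lipschitz function $Q$, integration by parts gives
$$
(\partial_xQ*\eta_H)(x)=\frac1H\int_0^\infty\mu(s)\big(Q(x+Hs)-Q(x)\big)\,ds=:\mathcal WQ(x).
$$
Every solution of (1.1) has a Lipschitz primitive $Q$, determined by $Q(0,\cdot)$, such that
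$$
\partial_tQ+\partial_xQ\;v(\mathcal WQ)=0\quad\text{a.e.} \tag{2.2}
$$
A *subsolution* (*supersolution*) is a Lipschitz function with $0\le\partial_xQ\le u_{max}$ which satisfies (2.2) with $\le$ ($\ge$). The *planes* $\alpha x-tf(\alpha)+\text{const}$, with $\alpha\in[0,u_{max}]$, are solutions. Let $\sigma=\|v\|_\infty+u_{max}\|v'\|_\infty$, with norms taken on $[0,u_{max}]$.

**Lemma 2.3 (Comparison of primitives).** *Let $Q^1$ be a subsolution and $Q^2$ a supersolution. If $Q^1-Q^2\le e_0+e_1|x|$ at $t=0$, with $e_1\ge0$, then $Q^1-Q^2\le e_0+e_1(|x|+\sigma t)$.*

*Proof.* The difference $Z=Q^1-Q^2$ satisfies
$$
\partial_tZ+v(\mathcal WQ^1)\,\partial_xZ\le a\,\mathcal WZ,\qquad 0\le a(t,x)\le u_{max}\|v'\|_\infty .
$$
The function $\psi=e_0+e_1(|x|+\sigma t)$ satisfies the reverse inequality. Hence $Y=(Z-\psi)_+$ obeys
$$
\partial_tY+v(\mathcal WQ^1)\,\partial_xY\le \frac CH\int_0^\infty\mu(s)Y(t,x+Hs)\,ds .
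$$
Multiply by $e^{-|x|/(2DH)}$ and integrate. The velocity is bounded and Lipschitz in $x$, and $\int\mu(s)e^{s/(2D)}ds<\infty$. Gronwall's lemma gives $Y=0$. ∎

**Lemma 2.4 (Comparison of densities).** *Let $u,\bar u$ solve (1.1), with $\bar u_o$ nondecreasing. If $u_o\le\bar u_o$, then $u\le\bar u$. If $u_o\ge\bar u_o$, then $u\ge\bar u$.*

*Proof.* By mollifying the data we may assume that both solutions are Lipschitz. Write $w=u*\eta_H$, $\bar w=\bar u*\eta_H$ and $z=u-\bar u$. Then
$$
\partial_tz+\partial_x\big(v(w)z\big)=\partial_x\bar u\,\big(v(\bar w)-v(w)\big)+\bar u\,\partial_x\bar w\,\big(v'(\bar w)-v'(w)\big)+\bar u\,|v'(w)|\,\mathcal Wz .
$$
By (v) and monotonicity, the first two terms on the right are bounded nonnegative multiples of $z*\eta_H$. Along the characteristics of $v(w)$, the positive part $z_+$ therefore grows at a rate at most $C\|z_+(t)\|_\infty$. The same holds for $z_-$, and Gronwall's lemma applies. ∎

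The next lemma says that, at scale $H$, a monotone solution can neither jump nor be flat just behind a rise. Fix $r_0>0$ with $\gamma(2r_0)>0$.

**Lemma 2.5 (Profiles at scale $H$).** *Let $u$ solve (1.1) with a nondecreasing datum $u_o\ge\alpha>0$. The following statements hold for small $H$, uniformly in $u_o$.*

*(a) For each $\varepsilon>0$ there is $\ell>0$, independent of $H$, such that $|u(T,x')-u(T,x)|\le\varepsilon$ whenever $|x'-x|\le\ell H$.*

*(b) The increments $\Delta(x)=u(T,x+r_0H)-u(T,x)$ satisfy $\Delta(x)\ge c\,\Delta(x+r_0H)^2$, with $c>0$ independent of $H$.*

*Proof.* We may again take $u$ Lipschitz. Put $A(t,x)=\int_0^\infty\mu(s)u(t,x+Hs)\,ds$, so that $H\partial_xw=A-\gamma(0)u$. Along a characteristic, $Y=1/u$ solves
$$
H\dot Y=|v'(w)|\,\big(\gamma(0)-AY\big).
$$
Consider the characteristics ending at $x<x'$ at time $T$, and mark the values along them by $1$ and $2$. Then $S=Y_1-Y_2\ge0$ satisfies
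$$
H\dot S=-|v'(w_1)|A_1S+|v'(w_1)|(A_2-A_1)Y_2+\big(|v'(w_2)|-|v'(w_1)|\big)\big(A_2Y_2-\gamma(0)\big). \tag{2.3}
$$

**(a)** The mass between the characteristics is constant, so their distance never exceeds $\ell Hu_{max}/\alpha$. Translations of $\gamma$ and $\mu$, extended by zero, are continuous in $L^1$. Hence the last two terms of (2.3) are bounded by some $\omega(\ell)$, where $\omega(\ell)\to0$ as $\ell\to0$. Since $|v'(w_1)|A_1\ge\delta\gamma(0)\alpha$, we obtain $S(T)\le C\omega(\ell)+Ce^{-cT/H}$.

**(b)** By monotonicity and (v), the last term of (2.3) is nonnegative. Also $A_2-A_1\ge(w_2-w_1)/D$. Thus
$$
H\dot S\ge-CS+c\,(w_2-w_1).
$$
The function $w_2-w_1$ is nonnegative and $C/H$-Lipschitz in time. If its final value is $\omega$, it is at least $\omega/2$ during a final time interval of length $c\omega H$. Hence $S(T)\ge c\,\omega^2$. For $x'=x+r_0H$, monotonicity gives
$$
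\omega\ge\gamma(2r_0)\int_0^{2r_0}\Delta(x+Hs)\,ds\ge\gamma(2r_0)\,r_0\,\Delta(x+r_0H).\qquad∎
$$

We finally show that the maximum of a plane and a steeper solution attracts nearby data, up to an error of order $H$. The error is a small multiple of $H$ when the plane has a small slope. For $K>Du_{max}$ and $\nu\in(0,1]$, set
$$
\kappa=\int_0^\infty\gamma(s)e^{u_{max}s/K}\,ds,\qquad \Theta=\frac{2-\nu}{\nu}\,\kappa .
$$
Note that $\kappa\to1$ as $K\to\infty$.

**Lemma 2.6 (Barrier).** *Let $P$ be a plane of slope $\alpha$, and let $R$ solve (2.2) with $\alpha<\alpha'\le\partial_xR\le\alpha''$. Suppose that*
$$
\vartheta:=\Theta^{-1}\alpha'(\alpha'-\alpha)-\Theta\,\alpha(\alpha''-\alpha)>0,
$$
*and put $h_0=\delta\vartheta T/2$. If a solution $Q$ satisfies $Q\le\max\{P,R,\frac12(P+R+h_0)\}+e$ at $t=0$, then*
$$
Q\le\max\{P,R\}+\nu KH+e\quad\text{at }t=T .
$$

*Proof.* Let $\Phi(z)=(1-\nu)z_++\nu K\log(1+e^{z/K})$, so that $z_+\le\Phi(z)\le z_++\nu K$. With $h(t)=h_0(1-t/T)$ and $z^\pm=(R-P\pm h)/H$, define
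$$
\bar Q=P+\tfrac H2\big(\Phi(z^+)+\Phi(z^-)\big).
$$
We have $Q\le\bar Q+e$ at $t=0$. By Lemma 2.3 it suffices to show that $\bar Q$ is a supersolution.

Put $\pi^\pm=\Phi'(z^\pm)$ and $\pi=(\pi^++\pi^-)/2$. These are defined a.e., since $R-P$ is strictly increasing in $x$. The function $\lambda(z)=(1+e^{-z/K})^{-1}$ satisfies
$$
\nu\lambda\le\Phi'\le(2-\nu)\lambda,\qquad \nu(1-\lambda)\le1-\Phi'\le(2-\nu)(1-\lambda),
$$
and both $\log\lambda$ and $\log(1-\lambda)$ are $1/K$-Lipschitz. Jensen's inequality gives $\int\gamma(s)e^{-u_{max}s/K}ds\ge1/\kappa$. It follows that
$$
\pi*\eta_H\le\Theta\pi,\qquad(1-\pi)*\eta_H\ge\Theta^{-1}(1-\pi).
$$
Now $\partial_x\bar Q=(1-\pi)\alpha+\pi\,\partial_xR$. With $\bar w=\mathcal W\bar Q$, we deduce
$$
\mathcal WR-\bar w\ge\Theta^{-1}(\alpha'-\alpha)(1-\pi),\qquad \bar w-\alpha\le\Theta(\alpha''-\alpha)\pi .
$$
The graph of $v$ lies below its tangent at $\bar w$. Therefore
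$$
\begin{aligned}
\partial_t\bar Q+\partial_x\bar Q\,v(\bar w)
&=\pi\,\partial_xR\,\big(v(\bar w)-v(\mathcal WR)\big)-(1-\pi)\alpha\big(v(\alpha)-v(\bar w)\big)+h'\,\frac{\pi^+-\pi^-}{2}\\
&\ge\delta\vartheta\,\pi(1-\pi)-\frac{\delta\vartheta}{2}\cdot\frac{\pi^+-\pi^-}{2}.
\end{aligned}
$$
This is nonnegative, because $\frac12(\pi^+-\pi^-)\le\min\{\pi,1-\pi\}\le2\pi(1-\pi)$. ∎

## 3 Control problems near the interaction of two shocks

The two frameworks of [9] are the following.

**(A)** $\mathcal U_{ad}=\{u_o\in\mathcal U: u_o\ge u_{min},\ \operatorname{Lip}^-u_o\le L\}$, with $0<u_{min}<u_{max}$ and $L>0$.

**(B)** $\eta(x)=e^x\chi_{(-\infty,0]}(x)$ and $\mathcal U_{ad}=\{u_o\in\mathcal U:\operatorname{TV}(u_o)\le M\}$, with $M>0$. Here we put $u_{min}=0$.

Both sets are convex and carry the $L^1_{loc}$ topology.

**Definition 3.1.** Let $\Omega$ be a bounded interval. A control $u_o\in\mathcal U_{ad}$ is a *local minimizer of $\mathcal G_H$ of radius $r>0$* if $\mathcal G_H(u_o)\le\mathcal G_H(z)$ for all $z\in\mathcal U_{ad}$ with $\|z-u_o\|_{L^1(\Omega)}\le r$.

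We say that $\mathcal G$ has a *descent direction* at $u_o$ if there are $z\in\mathcal U_{ad}$ and $c\in(0,1)$ such that
$$
\mathcal G\big(u_o+s(z-u_o)\big)\le\mathcal G(u_o)-cs\qquad\text{for }0\le s\le c. \tag{3.1}
$$
The descent is *uniform* if (3.1) holds, with the same $z$ and $c$, for every control in a neighborhood of $u_o$.

The interval $\Omega$ will never depend on $H$. A local minimizer of positive radius is a local minimizer for the $L^1_{loc}$ topology. A descent direction violates the first-order necessary condition. A uniform one also makes the Clarke–Rockafellar derivative in the direction $z-u_o$ negative.

We now describe the construction common to both examples. Fix $0<u_1<u_2<u_3\le u_{max}$ and the planes
$$
P_i(t,x)=u_ix+(T-t)f(u_i),\qquad i=1,2,3 .
$$
Let $u_o^*=\partial_x\max_iP_i(0,\cdot)$. This datum jumps from $u_1$ to $u_2$ at a point $x_1$, and from $u_2$ to $u_3$ at a point $x_2$. The two shocks of the entropy solution meet at $(T,0)$. By strict concavity, the points $y_i=-Tf'(u_i)$ satisfy
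$$
y_1<x_1<y_2<x_2<y_3 .
$$
We take $\Omega=(y_1,y_3)$ and $k(y)=\operatorname{dist}(y,\{x_1,x_2\})$, and define
$$
c_i(u_o)=\int_{y_1}^{y_i}(u_o-u_o^*)\,dy,\qquad E(u_o)=\int_\Omega k\,|u_o-u_o^*|\,dy,
$$
$$
N(u_o)=\operatorname{TV}(u_o)-(u_3-u_1)+2\int_{y_1-1}^{y_1}|u_o-u_1|\,dy+2\int_{y_3}^{y_3+1}|u_o-u_3|\,dy .
$$
The regularization is
$$
\mathcal I=\beta_2N+\beta_1E-B_2c_2-B_3c_3,\qquad\beta_1,\beta_2,B_2>0,\quad B_3\in\mathbb R. \tag{3.2}
$$
It is a multiple of the total variation plus the integral of a convex function of $u_o$. It is convex, lower semicontinuous and bounded below on $\mathcal U$, and $\mathcal I(u_o^*)=0$. Adding a constant makes it nonnegative, as required in [9].

Let $\mathcal M$ be the set of nondecreasing functions equal to $u_o^*$ outside $\Omega$. It is compact for the $L^1$ distance, and $N=0$ on it. Moreover $\mathcal M\subset\mathcal U_{ad}$ provided that $u_1\ge u_{min}$ and, in case (B), $u_3-u_1\le M$.

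To $u_o\in\mathcal M$ we associate two solutions of (2.2):

- $Q$ has initial density $u_o$, and $Q(0,\cdot)=P_1(0,\cdot)$ to the left of $y_1$;
- $R$ has initial density $\max\{u_o,u_2\}$, and $R(0,\cdot)=Q(0,\cdot)$ to the right of $y_3$.

**Lemma 3.2 (Nonlocal solutions near the interaction).** *Suppose that*
$$
\kappa^2u_2<u_3,\qquad\Theta^2u_1(u_3-u_1)<u_2(u_2-u_1). \tag{3.3}
$$
*There are $C_0,E_0>0$, independent of $H$, with the following properties. Every $u_o\in\mathcal M$ satisfies*
$$
\|u_o-u_o^*\|_{L^1}\le C_0\sqrt E,\qquad|u_o(y_2)-u_2|\le C_0E, \tag{3.4}
$$
$$
Q(T,x)\ge\max_i\,(u_ix+c_i)-C_0E|x| . \tag{3.5}
$$
*If $E\le E_0$, then at time $T$*
$$
\max\{P_1,R\}\le Q\le\max\{P_1,R\}+\nu KH+C_0E, \tag{3.6}
$$
$$
R\le\max\{P_2+c_2,P_3+c_3\}+KH+C_0E . \tag{3.7}
$$

*Proof.* For every $r>0$ we have $\|u_o-u_o^*\|_{L^1}\le4ru_{max}+E/r$. For small $r$, monotonicity also gives
$$
|u_o-u_o^*|\le2E/r^2\quad\text{where }k\ge r . \tag{3.8}
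$$
This proves (3.4).

The convex function $Q(0,\cdot)$ lies above $P_1$, above $P_3+c_3$, and above its tangent at $y_2$, of slope $s=u_o(y_2)$. At time $T$ the plane issued from that tangent equals
$$
c_2+sx+T\big(f(u_2)+f'(u_2)(s-u_2)-f(s)\big)\ge c_2+sx .
$$
Lemma 2.3 and (3.4) give (3.5). Since $P_1,R\le Q$ initially, we also get the first inequality of (3.6).

By (3.8), at time zero,
$$
\begin{aligned}
Q&\le\max\{P_1,R\}+CE/r^2&&\text{for }|x-x_1|\ge r,\\
R&\le\max\{P_2+c_2,P_3+c_3\}+CE/r^2&&\text{for }|x-x_2|\ge r .
\end{aligned}
$$
In each excluded interval, the three functions involved differ by at most $C(r+\sqrt E)$. Condition (3.3) allows us to apply Lemma 2.6 to the pair $(P_1,R)$ and, with $\nu=1$, to the pair $(P_2+c_2,P_3+c_3)$. Choose $r$ and $E_0$ so that $C(r+\sqrt{E_0})\le h_0/2$ in both applications. This yields (3.6) and (3.7). ∎

**Lemma 3.3 (Local solutions near the interaction).** *Let $\varepsilon>0$, and let $u_o$ take values in $\Sigma$ and be sufficiently close to $u_o^*$ in $L^1_{loc}$. For $|x|\le1$, every maximizer $r$ in (2.1) and its foot $y=x-Tf'(r)$ satisfy one of the following:*

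1. $|r-u_1|\le\varepsilon$ *and* $y\le y_1+\varepsilon$;
2. $|r-u_2|\le\varepsilon$, $|y-y_2|\le\varepsilon$ *and* $|x|\le\varepsilon$;
3. $|r-u_3|\le\varepsilon$ *and* $y\ge y_3-\varepsilon$.

*Proof.* For $u_o^*$, the quantity maximized in (2.1) is
$$
\max_i\Big\{u_ix+T\big(f(u_i)-f(r)-f'(r)(u_i-r)\big)\Big\}.
$$
By strict concavity, its maximizers are $u_1$ for $x<0$, $u_3$ for $x>0$, and $u_1,u_2,u_3$ for $x=0$. Convergence of data in $L^1_{loc}$ gives locally uniform convergence of normalized primitives. The claim follows by compactness. ∎

We will also use a control which separates the two shocks. For small $m_*>0$, obtain $z^*\in\mathcal M$ from $u_o^*$ by moving the first jump to the left by $m_*/(u_2-u_1)$ and the second to the right by $m_*/(u_3-u_2)$. Then $c_2(z^*)=m_*$, $c_3(z^*)=0$ and $E(z^*)=O(m_*^2)$. Once $\beta_1$ is given, we fix $m_*$ so small that
$$
\mathcal I(z^*)<\mathcal I(u_o^*) \tag{3.9}
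$$
and that the nonnegative function $\int_{-\infty}^x(z^*-u_o^*)\,dy$ has compact support in $\Omega$.

The last lemma reduces local minimality to a statement on $\mathcal M$, where $\beta_2$ plays no role.

**Lemma 3.4 (Reduction to monotone controls).** *Let $\mathcal J$ be Lipschitz on $\mathcal U$ for the $L^1(-1,1)$ seminorm. Let $b,C_1>0$ be independent of $H$, and let $\zeta_H:\mathcal M\to\mathbb R$ be $C_1$-Lipschitz in $L^1$, with $\mathcal G_H\ge-C_1(\zeta_H)_+$ on $\mathcal M$. Suppose that $u_o^H$ minimizes $\mathcal G_H$ on $\{u_o\in\mathcal M:\zeta_H(u_o)\le bH\}$ and that*
$$
\zeta_H(u_o^H)\le bH/2,\qquad\mathcal G_H(u_o^H)\le C_1H .
$$
*If $\beta_2$ is large, independently of $H$, then $u_o^H$ is a local minimizer of radius $bH/(4C_1)$, even among all controls in $\mathcal U$.*

*Proof.* Take $u_o\in\mathcal U$, and denote by $e_-,e_+$ the two integrals in $N=N(u_o)$. Choose points $\xi_-,\xi_+$ in the corresponding intervals with $|u_o(\xi_-)-u_1|\le e_-$ and $|u_o(\xi_+)-u_3|\le e_+$. Let $V_{out}$ be the variation of $u_o$ outside $(\xi_-,\xi_+)$, and $V^-$ its negative variation on $[\xi_-,\xi_+]$. Then
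$$
N\ge V_{out}+2V^-+e_-+e_+ .
$$
Consequently $u_1-N\le u_o\le u_3+N$. The nondecreasing envelopes $u^+(x)=\sup_{y\le x}u_o(y)$ and $u^-(x)=\inf_{y\ge x}u_o(y)$ differ by at most $N$.

Define $\hat u_o\in\mathcal M$ on $\Omega$ by truncating $u^+$ to $[u_1,u_3]$. Both $u_o$ and $\hat u_o$ lie between the nondecreasing functions $m^-=\min\{u^-,\hat u_o\}$ and $m^+=\max\{u^+,\hat u_o\}$, and
$$
\int_{-x}^x(m^+-m^-)\,dy\le CN(1+x)\qquad\text{for }x\ge0 .
$$
Lemma 2.4 preserves this ordering. By Lemma 2.3, the solutions issued from $m^\pm$ differ by at most $CN$ in $L^1(-1,1)$ at time $T$. Therefore
$$
\mathcal G_H(u_o)\ge\mathcal G_H(\hat u_o)+(\beta_2-C)N,
$$
with $C$ independent of $H$ and $\beta_2$.

Now let $\|u_o-u_o^H\|_{L^1(\Omega)}\le bH/(4C_1)$. Enlarging $C$, we have $\zeta_H(\hat u_o)\le\frac34bH+CN$. If $\zeta_H(\hat u_o)\le bH$, the claim follows as soon as $\beta_2\ge C$. Otherwise $bH\le4CN$ and $\zeta_H(\hat u_o)\le4CN$. For large $\beta_2$ this gives
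$$
\mathcal G_H(u_o)\ge(\beta_2-C-4CC_1)N\ge C_1H\ge\mathcal G_H(u_o^H).\qquad∎
$$

## 4 Local minimizers in the *nonlocal-to-local* limit

### 4.1 Tracking-type functionals with observation at the final time

**Theorem 4.1 (Spurious local minimizers for $L^p$ tracking).** *Assume (v) and (η). Let $p\in[1,\infty)$, $x_d\in(0,1]$, $0<2d<d'\le u_{max}$, and*
$$
\mathcal J(u)=\int_0^1|u-u_d|^p\,dx,\qquad u_d=d\,\chi_{(0,x_d)}+d'\chi_{(x_d,1)} .
$$
*There are $u_1>0$, a convex functional $\mathcal I$ of the form (3.2) up to a translation, and a control $u_o^*$ with the following properties. Let (A) hold with $u_{min}\le u_1$, or let (B) hold with $M\ge d'$. Then:*

1. *For all small $H$, $\mathcal G_H$ has a local minimizer $u_o^H$ of radius $cH$ such that*
$$
\|u_o^H-u_o^*\|_{L^1(\mathbb R)}\le C\sqrt H,\qquad|\mathcal G_H(u_o^H)-\mathcal G(u_o^*)|\le CH,
$$
*with $c,C>0$ independent of $H$.*
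2. *$\mathcal G$ has a descent direction at $u_o^*$.*
3. *If the target is constant ($x_d=1$), or if $p=1$, then $\mathcal G$ has a uniform descent direction at $u_o^*$.*

We add some remarks. For a constant target, $d'$ is only an auxiliary parameter. The controls $u_o^H$ are nondecreasing and bounded below by $u_1>0$, so the example involves neither vacuum nor oscillations. Finally, the proof never computes a gradient. It compares a control with those obtained by translating it and removing vehicles from the rear.

*Proof.* Translate $x_d$ to the origin. Take $u_3=d'$ and $u_2=d/2$; the state $u_1\le u_2/2$ is chosen below. After subtracting a constant, $\mathcal J=\mathcal J_-+\mathcal J_+$ with
$$
\mathcal J_-(u)=\int_{-x_d}^0g(u)\,dx,\qquad\mathcal J_+(u)=\int_0^{1-x_d}|u-u_3|^p\,dx,\qquad g(r)=|r-d|^p-|u_1-d|^p .
$$
Thus $\mathcal G(u_o^*)=0$. Both integrands have Lipschitz constant $\Lambda=p\,u_{max}^{p-1}$ on $[0,u_{max}]$.

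**Choice of the parameters.** Fix $\bar u\in(2d,u_3)$ and set
$$
\varepsilon=\frac{\bar u-2d}{4},\qquad B=\frac{(d+\varepsilon)^p-d^p}{2u_{max}} .
$$
Then
$$
g(r)\ge2Bu_{max}\quad\text{for }r\ge2d+\varepsilon . \tag{4.1}
$$
Define $B_2,B_3>0$ by $B_2+B_3=B$ and $B_2u_2+B_3u_3=B\bar u$. Next choose, in this order:

- $\ell$ as in Lemma 2.5(a), for $\alpha=u_2$ and this $\varepsilon$;
- $b>0$ with $b\le d\ell$ and $(2B+\Lambda)b\le B\varepsilon\ell$;
- $K>Du_{max}$ with $\kappa^2u_2<u_3$;
- $\nu\in(0,1]$ such that $e:=(K+1)\nu H$ satisfies $e\le bH/4$ and $32\Lambda e\le BbH$;
- $u_1\in(0,u_2/2]$ so small that (3.3) holds.

The weight $\beta_1$ is fixed in the next step, and $\beta_2$ last.

**A constrained problem.** On $\mathcal M$ put $\zeta_H(u_o)=Q(T,0)$. This functional is $1$-Lipschitz by Lemma 2.3, and $\zeta_H\ge\max\{0,c_2,c_3\}$ by (3.5). Since $u_H\ge u_1$ and $Q\ge P_1$,
$$
\int_{-\infty}^x|g(u_H(T))|\,dy\le\Lambda\,(Q-P_1)(T,x). \tag{4.2}
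$$
It follows that
$$
\mathcal G_H\ge\beta_1E-(\Lambda+B)\zeta_H\quad\text{on }\mathcal M . \tag{4.3}
$$

Translate $u_o^*$ to the right by $2(K+1)H/u_2$. The resulting control has $E=O(H^2)$ and $-CH\le c_2,c_3\le-(K+1)H$. By (3.6) and (3.7), it satisfies $\zeta_H\le e$ for small $H$. For this control,
$$
\mathcal J_+(u_H(T))\le\Lambda\int_0^\infty\big(u_3-u_H(T)\big)\,dx\le\Lambda(\zeta_H-c_3).
$$
Its total cost is therefore at most $CH$ for small $H$, with $C$ independent of $\beta_1$.

By compactness, $\mathcal G_H$ has a minimizer $u_o=u_o^H$ on $\{\zeta_H\le bH\}\subset\mathcal M$. By (4.3),
$$
|\mathcal G_H(u_o)|\le CH,\qquad E(u_o)\le CH/\beta_1 . \tag{4.4}
$$
Together with (3.4), this gives the two estimates in part 1. Finitely many terms $CE(u_o)$ occur below, with $C$ independent of $\beta_1$ and $H$. We fix $\beta_1$ so large that their sum is at most $\nu H/2$.

By Lemma 3.4, part 1 follows if $\zeta_H(u_o)\le bH/2$ for all small $H$. Suppose that this fails along a sequence $H\to0$. We construct a better control in the constrained set.

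**The competitors.** Write $u=u_H(T,\cdot)$, $U=\partial_xR(T,\cdot)$ and $m_0=R(T,0)$. By (3.6),
$$
\max\{P_1,R\}\le Q\le\max\{P_1,R\}+e\ \text{ at }t=T,\qquad bH/4\le m_0\le bH . \tag{4.5}
$$
For $a\in\{0,\ell H\}$, let
$$
m=(R-P_1)(T,a)=m_0+\int_0^a(U-u_1)\,dx .
$$
Choose $\xi$ with $\int_{-\infty}^\xi(u_o-u_1)\,dy=m$. Define $\tilde u_o$ by replacing $u_o$ with $u_1$ to the left of $\xi$, and then translating the result to the left by $a$.

The integral of $u_o-u_1$ up to $(y_1+x_1)/2$ is at most $CE(u_o)<m$. Hence $\xi\ge(y_1+x_1)/2$, and $\tilde u_o\in\mathcal M$ for small $H$. Since $m=O(H)$ and $u_o\to u_o^*$ in $L^1$, we also have $\xi\le x_1+o(1)$.

*The regularization.* The replacement does not increase the integrand of $E$ to the left of $x_1$. To the right of $x_1$ it increases $E$ by at most $(\xi-x_1)_+\,m=o(H)$.

For the translation, note that $k$ vanishes at the jumps of $u_o^*$. Hence $y\mapsto k(y)|r-u_o^*(y)|$ is Lipschitz, with derivative bounded by $|r-u_o^*(y)|$. The translation thus changes $E$ by at most $a\,(\|u_o-u_o^*\|_{L^1}+CH)=o(H)$. We conclude that $E(\tilde u_o)\le E(u_o)+o(H)$.

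By monotonicity and (3.4),
$$
c_i(\tilde u_o)\ge c_i(u_o)+a(u_i-u_1)-m-o(H),\qquad i=2,3 .
$$
The definition of $B_2,B_3$ now gives
$$
\mathcal I(\tilde u_o)-\mathcal I(u_o)\le Bm_0+B\int_0^a(U-\bar u)\,dx+o(H). \tag{4.6}
$$

*The constraint.* Let $\tilde Q,\tilde R$ be associated with $\tilde u_o$, and let $\tilde u=\partial_x\tilde Q(T,\cdot)$. At time zero, $\tilde R$ exceeds the solution $R(t,x+a)-u_1a-m$ by at most
$$
\int_{-\infty}^\xi(u_o-u_2)_+\,dy\le CE(u_o).
$$
That solution vanishes at $(T,0)$, so $\tilde R(T,0)\le CE(u_o)$ by Lemma 2.3. Applying (3.6) to $\tilde u_o$, we find
$$
\zeta_H(\tilde u_o)=\tilde Q(T,0)\le e .
$$
Thus $\tilde u_o$ satisfies the constraint.

*The tracking term.* By (4.2), $\mathcal J_-(\tilde u)\le\Lambda e$. Lemma 2.4 gives $\tilde u\le u(\cdot+a)$, and Lemma 2.3 gives $\tilde Q(t,x)\ge Q(t,x+a)-u_1a-m$. Since $Q(T,a)\ge R(T,a)=u_1a+m$,
$$
\int_0^\infty|u(x+a)-\tilde u(x)|\,dx\le\tilde Q(T,0)\le e .
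$$
By Lemma 3.2, the convex functions $Q(T,\cdot)$ converge locally uniformly to $\max_iu_ix$. Hence $u\to u_3$ locally uniformly on $(0,\infty)$, and $\mathcal J_+(u(\cdot+a))\le\mathcal J_+(u)+o(H)$. Combining these estimates with (4.6), we obtain
$$
\mathcal G_H(\tilde u_o)-\mathcal G_H(u_o)\le Bm_0+B\int_0^a(U-\bar u)\,dx-\mathcal J_-(u)+2\Lambda e+o(H). \tag{4.7}
$$

**Case $U(0)\ge2d+2\varepsilon$.** Take $a=0$. Lemma 2.5(a) gives $U\ge2d+\varepsilon$ on $[-\ell H,0]$. Since $m_0\le d\ell H$, the function $(R-P_1)(T,\cdot)$ vanishes at some $\bar x\in[-\ell H,0]$, and $|\bar x|\ge m_0/u_{max}$.

By (4.2) and (4.5), the part of $\mathcal J_-(u)$ to the left of $\bar x$ is at least $-\Lambda e$. Also $u\le U$ by Lemma 2.4, and
$$
\int_{\bar x}^0(U-u)\,dx\le(Q-R)(T,\bar x)\le e .
$$
Using (4.1), we get $\mathcal J_-(u)\ge2Bm_0-2\Lambda e$. The right side of (4.7) is at most
$$
-Bm_0+4\Lambda e+o(H)\le-BbH/8+o(H).
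$$

**Case $U(0)<2d+2\varepsilon$.** Take $a=\ell H$. Lemma 2.5(a) gives $U\le\bar u-\varepsilon$ on $[0,a]$, and $\mathcal J_-(u)\ge-\Lambda bH$ by (4.2). The right side of (4.7) is at most
$$
(B+\Lambda)bH-B\varepsilon\ell H+2\Lambda e+o(H)\le-BbH/2+o(H).
$$

Both cases contradict the minimality of $u_o$. This proves part 1.

**Proof of part 2.** From here on, all solutions are those of (1.2). Obtain $z$ from $u_o^*$ by moving the first jump to the left by $l<(x_1-y_1)/2$.

Compare $u_o^s=u_o^*+s(z-u_o^*)$ with the datum in which that jump is moved by $sl$. Their primitives agree outside $(x_1-l,x_1)$. For small $s$, Lemma 3.3 shows that no maximizer for either datum has its foot in this interval. The two solutions therefore coincide on $[-1,1]$ at time $T$.

Relative to the solution issued from $u_o^*$, the only change is that $u_1$ is replaced by $u_2$ on $(-sl,0)$. Since $g(u_2)<0$,
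$$
\mathcal G(u_o^s)-\mathcal G(u_o^*)\le s\,l\,(u_2-u_1)\Big(\frac{\beta_1l}{2}-B\Big).
$$
Taking also $l<B/\beta_1$ gives (3.1).

**Proof of part 3.** We use $z^*$. By (3.9), we can write $\mathcal I(z^*)=-3c_*$ with $c_*>0$. For $u_o$ near $u_o^*$, convexity and lower semicontinuity give
$$
\mathcal I\big(u_o+s(z^*-u_o)\big)\le\mathcal I(u_o)-2c_*s .
$$
It remains to bound the increase of $\mathcal J$ by $o(1)\,s$, where $o(1)\to0$ as $(u_o,s)\to(u_o^*,0)$. By the contraction property, we may replace the perturbed datum by $\tilde u_o=u_o+s(z^*-u_o^*)$, which takes values in $\Sigma$ for small $s$.

Let $u,\tilde u$ be the profiles at time $T$. Normalize the initial primitives to agree to the left of $y_1$, and let $q$ be the difference of the two functions (2.1). Then $q\ge0$ and $q'=\tilde u-u$.

Suppose that a maximizer for $\tilde u_o$ at $x$ satisfies alternative 1 or 3 of Lemma 3.3. The two initial primitives agree at its foot, so it is also a maximizer for $u_o$, and $q(x)=0$. Thus, on $[-1,1]$, the function $q$ vanishes outside a small neighborhood of $0$. Moreover $\tilde u=u_2+o(1)$ at almost every point where $\tilde u\ne u$.

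The function $\psi(r)=|r|^p$ is convex, and it is $C^1$ near the negative numbers $u_2-d$ and $u_2-u_3$. Since $\|\tilde u-u\|_{L^1}\le2sm_*$,
$$
\mathcal J(\tilde u)-\mathcal J(u)\le\psi'(u_2-d)\,q(0)+\psi'(u_2-u_3)\big(q(1-x_d)-q(0)\big)+o(1)\,s .
$$
If $x_d=1$, the second term vanishes and the first is nonpositive. If $x_d<1$ and $p=1$, the two terms cancel. ∎

### 4.2 A convex local problem

In Theorem 4.1 the shocks meet where the integrand of $\mathcal J$ is discontinuous in $x$, and the left state is small. Neither feature is needed if the integrand may be nonconvex in $u$, as is allowed in [9].

**Theorem 4.2 (Spurious local minimizers for a smooth cost).** *Assume (v), (η), and either (A) or (B). There are $\varphi\in C_c^\infty(\mathbb R;[0,1])$, a convex functional $\mathcal I$ of the form (3.2), and a control $u_o^*$ such that, for*
$$
\mathcal J(u)=\int_{-1/2}^{1/2}\varphi(u)\,dx,
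$$
*the following statements hold.*

1. *The set $\{u_o\in\mathcal U_{ad}:\mathcal G(u_o)\le\mathcal G(u_o^*)+1\}$ is convex, and $\mathcal G=\mathcal I$ on it.*
2. *$\mathcal G$ has a uniform descent direction at $u_o^*$.*
3. *For all small $H$, $\mathcal G_H$ has a local minimizer $u_o^H$ of radius $cH$ with $\|u_o^H-u_o^*\|_{L^1(\mathbb R)}\le C\sqrt H$.*

The cost charges densities close to $u_2$, but not $u_2$ itself. Between two nearby shocks the local solution equals $u_2$. By Lemma 2.5(b), the nonlocal one cannot stay that close to it.

*Proof.* Choose $u_{min}<u_1<u_2<u_3<u_{max}$, with $u_3-u_1\le M$ in case (B), and with $u_3$ so close to $u_2$ that
$$
u_1(u_3-u_1)<u_2(u_2-u_1).
$$
Then (3.3) holds for $\nu=1$ and large $K$. Put
$$
\xi_1=-\frac{c_2}{u_2-u_1},\qquad\xi_2=\frac{c_2-c_3}{u_3-u_2},\qquad\zeta=\xi_2-\xi_1 .
$$
When $\zeta\ge0$, the points $\xi_1,\xi_2$ are the corners of $\hat Q(x)=\max_i(u_ix+c_i)$. Choose $B_2,B_3$ so that
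$$
\mathcal I=\beta_2N+\beta_1E-\zeta/2 .
$$
Note that $B_2>0$. Set
$$
\rho=\tfrac14\min\{u_2-u_1,\,u_3-u_2\},\qquad C_2=\frac{2(2K+1)}{\rho},\qquad b=16C_2+4r_0+1 .
$$

**The profile between the shocks.** Consider $u_o\in\mathcal M$ with $2C_0E\le H$ and $0\le\zeta\le bH$, where $H$ is small. By Lemma 3.2, $\xi_1,\xi_2=O(\sqrt H)$ and
$$
|Q(T,\cdot)-\hat Q|\le(2K+1)H\quad\text{on }[-1,1].
$$
Since $Q(T,\cdot)$ is convex, difference quotients with step $C_2H$ give
$$
|u_H(T,x)-\hat Q'(x)|\le\rho\quad\text{if }|x|\le\tfrac12\text{ and }\operatorname{dist}(x,\{\xi_1,\xi_2\})\ge C_2H . \tag{4.8}
$$

Let $x\in X:=[\xi_1+C_2H,\ \xi_2-C_2H]$. By (4.8), $u_H(T,\cdot)$ rises by at least $2\rho$ between $x$ and $\xi_2+C_2H$. With $n=\lceil(b+C_2)/r_0\rceil$, there is thus $j\in\{0,\dots,n-1\}$ such that $\Delta(x+jr_0H)\ge2\rho/n$.

Iterating Lemma 2.5(b) gives $\Delta(x)\ge3\varepsilon$, for some $\varepsilon\in(0,\rho)$ independent of $H$, $u_o$ and $x$. By monotonicity,
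$$
\operatorname{meas}\{x\in X:\ |u_H(T,x)-u_2|<\varepsilon\}\le r_0H . \tag{4.9}
$$

Now choose $\varphi$ equal to $1$ where $\varepsilon\le|r-u_2|\le\rho$, and equal to $0$ where $|r-u_2|\le\varepsilon/2$ or $|r-u_2|\ge2\rho$. By (4.8) and (4.9), the controls just considered satisfy
$$
\mathcal J(u_H(T))\ge\zeta-(2C_2+r_0)H . \tag{4.10}
$$
Applied to $u_o^*$, estimate (4.8) gives $\mathcal G_H(u_o^*)\le2C_2H$.

**Proof of part 3.** Let $u_o^H$ minimize $\mathcal G_H$ on $\{\zeta\le bH\}\subset\mathcal M$. Since $\mathcal G_H\ge\beta_1E-\zeta/2$ on $\mathcal M$,
$$
\beta_1E(u_o^H)\le(2C_2+b/2)H .
$$
For large $\beta_1$ we thus have $2C_0E(u_o^H)\le H$. If $\zeta(u_o^H)>bH/2$, then (4.10) gives
$$
\mathcal G_H(u_o^H)\ge\big(b/4-2C_2-r_0\big)H>2C_2H\ge\mathcal G_H(u_o^*),
$$
a contradiction. Lemma 3.4 and (3.4) prove part 3.

**Proof of parts 1 and 2.** The function $\varphi$ vanishes near $u_1$, $u_2$ and $u_3$. By Lemma 3.3, $\mathcal J(u(T))=0$ on a neighborhood $\mathcal V$ of $u_o^*$. Part 2 follows from (3.9) and the convexity and lower semicontinuity of $\mathcal I$.

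The functional $\zeta$ is bounded on $\mathcal U$. On $\{\mathcal I\le1\}$ we therefore have $\beta_2N+\beta_1E\le C$, with $C$ independent of the weights. Smallness of $E$ gives closeness to $u_o^*$ in $L^1(\Omega)$. Smallness of $N$ gives closeness in $L^1_{loc}$ outside $\Omega$, as in the proof of Lemma 3.4.

Taking $\beta_1$ and then $\beta_2$ large, we get $\{\mathcal I\le1\}\subset\mathcal V$. Since $\mathcal G\ge\mathcal I$ and $\mathcal G(u_o^*)=0$, the sublevel set in part 1 equals $\{\mathcal I\le1\}$, and $\mathcal G=\mathcal I$ there. ∎

### 4.3 The radius of minimality

The known rate of the singular limit restricts how wide such wells can be.

**Proposition 4.3 (Local minimizers of large radius).** *Assume (v) and (B), and let $\mathcal J$ be Lipschitz on $\mathcal U$ for the $L^1(\mathbb R)$ distance. Let $u_o^H$ be local minimizers of $\mathcal G_H$ of radius $r_H$, with $r_H/\sqrt H\to\infty$. Then $\mathcal G$ has no uniform descent direction at any accumulation point of $u_o^H$ as $H\to0^+$.*

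*Proof.* For the exponential kernel, [6, Theorem 1.3] and [3] give
$$
\|u_H(T)*\eta_H-u(T)\|_{L^1}\le C\big(H+\sqrt{HT}\big)\operatorname{TV}(u_o),\qquad\|u_H(T)*\eta_H-u_H(T)\|_{L^1}\le H\operatorname{TV}(u_o).
$$
Hence $|\mathcal G_H-\mathcal G|\le C\sqrt H$ on $\mathcal U_{ad}$ for $H\le1$.

If the descent were uniform at an accumulation point, we could apply (3.1) at $u_o^H$ along a subsequence, with $s=\min\{c,\ r_H/(u_{max}|\Omega|)\}$. Local minimality would give $cs\le2C\sqrt H$, which is false for small $H$. ∎

## 5 Conclusion

The convergence of global minimizers in [9, Theorem 3.7] does not extend to local minimizers, even if one only asks the limit to be stationary. This holds in both frameworks of that paper, for every speed law and kernel allowed there. Theorem 4.1 shows it for standard tracking functionals when small densities are admissible, and Theorem 4.2 shows it for a smooth cost without that restriction.

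Consequently, no condition which is necessary for local minimality of $\mathcal G_H$ can, in general, imply stationarity for $\mathcal G$ in the limit. A positive result must restrict the cost, exclude configurations such as shock interactions at the observation time, or require minimality on a larger ball.

Some questions remain open. The regularizations in our examples are convex, but they are constructed for the purpose. We have not treated distributed observations or the discrete problems. Finally, in case (B), the radius needed to exclude uniform descent lies between the orders $H$ and $\sqrt H$, and we have not determined it.
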